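# Minimax rates for a decentralized algorithm in Mean Field Control of Piecewise Deterministic Markov Processes with a nonsmooth convex coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a mean field control problem in which agents follow Piecewise Deterministic Markov Processes, control their jump intensities, and are coupled through their mean consumption. The coupling cost is only required to be convex and Lipschitz. We propose a variant of the stochastic Uzawa algorithm, with stratified initial states and a covariance preconditioner. Almost surely, its controls approach the set of optimal controls uniformly.

Suppose that the switching cost satisfies a regularity condition, which holds in the quadratic case, and that the derivative of the coupling cost is $\theta$-Hölder ($\theta=0$ means no smoothness). After $n$ simulated trajectories, the mean square error of the control along the optimal trajectory is then $O(n^{-2(1+\theta)/(3+\theta)})$, and the expected excess cost is $O(n^{-(1+\theta)/2})$. Both rates are optimal in the worst case among methods which output a price and observe the agents' running cost only through their responses to prices.

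## 1 Introduction

We study the coordination of a large population of agents that switch at random between finitely many modes, such as electric vehicles or water heaters. A coordinator broadcasts a price. The agents solve their individual control problems and report simulated consumption profiles, from which the price is revised. We ask how many simulated trajectories this procedure requires.

The closest work is by Séguret, Le Corre and Oudjane [16]. For Piecewise Deterministic Markov Processes (PDMPs) with controlled intensities, they prove that the controls and costs generated by the stochastic Uzawa algorithm of [15] converge almost surely [16, Theorem 2.1]. No rate is given. Their coupling cost is strictly convex, has quadratic growth and has a bounded second derivative. The method is adapted to thermostatic loads in [11], again with a smooth coupling. For convex individual problems, [15] obtains weak convergence of the prices without smoothness. Rates are known in other settings: for iterations with exact expectations in mean field games and control [6, 10], and for deterministic separable problems with affine constraints [4].

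A smooth coupling makes the dual problem strongly concave, so that the usual theory of stochastic approximation applies [12]. But smoothness excludes an absolute tracking error, or a charge for exceeding a capacity. For such costs the usual theory bounds the dual gap by $n^{-1/2}$. This gives only $n^{-1/2}$ for the squared control error.

This paper makes three contributions.

1. We obtain almost sure convergence without smoothness, strict convexity or quadratic growth of the coupling cost.
2. Under a regularity condition on the switching cost, we obtain explicit rates with no logarithmic factor. Without any smoothness of the coupling, the squared control error is $O(n^{-2/3})$. For a coupling with bounded slope and curvature $\kappa$, it is $O(\min\{\sqrt\kappa/n,\ n^{-2/3}\})$, whereas the usual bound is $O(\kappa/n)$.
3. We prove matching lower bounds for price-based methods, both for the control and for the cost.

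The gain comes from two properties of the model. First, the variance created by the jumps is dominated, in every direction, by the curvature of the dual function (Proposition 3.1). Second, this variance is small in rapidly oscillating directions. When the control cost is a relative entropy, as in [3], the link between curvature and covariance is a classical identity. We prove an inequality for general switching costs, with no lower bound on the intensities.

The algorithm combines existing tools:

- the online Newton step [7], with ideas from its stochastic [18] and kernel [2] analyses;
- restarts, as in [9];
- recursive regularization [1, 5], whose usual logarithmic losses disappear here because of the two properties above.

The lower bounds use the methods of Assouad and Le Cam [17].

Section 2 states the results. Section 3 studies the dual problem, Section 4 analyses the algorithm, and Section 5 proves the lower bounds. Estimates on the individual problem are proved in the Appendix.

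**Notation.** Let $I=\{0,\dots,d-1\}$ and $\mathcal X=I\times[0,1]$. We identify $\mathcal X$ with a subset of $\mathbb R$ through $(i,z)\mapsto 2i+z$. The scalar product and norm of $L^2=L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a positive operator $A$ we write $\|h\|_A^2=\langle Ah,h\rangle$. For a function $u$ on $[0,T]\times\mathcal X$ we set $\nabla_ju(t,i,z)=u(t,i,z)-u(t,j,z)$. The control space is
$$\mathfrak A=\{\alpha\in C^0([0,T]\times\mathcal X,\mathbb R_+^d):\ \alpha_i(\cdot,i,\cdot)=0\text{ for all }i\in I\}.$$

## 2 Problem formulation and main results

### Problem formulation

For $\alpha\in\mathfrak A$, let $X^\alpha=(Y,Z)$ be the PDMP with initial law $m^0$ in which $\dot Z_t=b(Y_t,Z_t)$ and $Y$ jumps to $j$ with intensity $\alpha_j(t,X^\alpha_t)$. Set
$$v^\alpha(t)=\mathbb E\,p(t,X_t^\alpha),\qquad F(v)=\int_0^Tf(t,v(t))\,dt,$$
$$G(\alpha)=\mathbb E\Big[\int_0^T\Big(c+\sum_{j}l(\alpha_j)\Big)(t,X^\alpha_t)\,dt+g(X_T^\alpha)\Big].$$
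The problem, which is that of [16], is
$$\min_{\alpha\in\mathfrak A}J(\alpha),\qquad J(\alpha)=F(v^\alpha)+G(\alpha).\tag{2.1}$$
Besides the uniform norm, we use the seminorm $\|\beta\|_\alpha^2=\mathbb E\int_0^T|\beta(t,X_t^\alpha)|^2dt$.

### General assumptions

Assumptions 1–4 are in force throughout.

**Assumption 1.** $b\in C^1(\mathcal X)$, and $b(i,0)=b(i,1)=0$ for all $i$.

**Assumption 2.** The functions $p$ and $g$ are Lipschitz. The function $c$ is continuous, and Lipschitz in $z$ uniformly in $t$.

**Assumption 3.** $l\in C^1([0,\infty))$ is nondecreasing and $\ell$-strongly convex, with $l(0)=0$.

**Assumption 4.** $f$ is measurable in $t$, $f(\cdot,0)$ is integrable, and each $f(t,\cdot)$ is convex and $K$-Lipschitz.

For $\theta\in[0,1]$ and $\kappa\ge1$, we say that $f$ is *of type $(\theta,\kappa)$* if
$$f(t,v')\le f(t,v)+y(v'-v)+\kappa|v'-v|^{1+\theta}\quad\text{for all }t,v,v'\text{ and }y\in\partial f(t,v).$$
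Every $f$ satisfying Assumption 4 is of type $(0,\max\{1,2K\})$.

The next assumption is used only where it is mentioned. It holds if $l'$ is locally Lipschitz on $[0,\infty)$, in particular for $l(a)=a^2/2$.

**Assumption 5.** $l'$ is locally Lipschitz on $(0,\infty)$, and $a\,l''(a)$ is essentially bounded on every bounded interval.

**Remark 2.1.** Only the values of $f$ for $|v|\le\|p\|_\infty$ enter (2.1), so $f$ may be continued by its tangents outside this interval. The assumptions of [16] therefore imply Assumptions 1–4, with $f$ of type $(1,\kappa)$ for some $\kappa$.

Constants denoted by $C$ may depend on $T,d,l,K$, on the sup norms and Lipschitz constants in Assumptions 1–2, and on the tuning parameters in (4.1). They do not depend on $\theta$, $\kappa$ or the number of iterations.

For a price $\lambda\in L^2$, let $\alpha[\lambda]$ be the agents' best response, defined in Lemma 3.1. The rates are expressed through
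$$N(n)=N_\kappa(n)=\min\Big\{n^{1/3},\ (\kappa^2n^{1-\theta})^{\frac1{3+\theta}}\Big\},\qquad \mathcal E(n)=\min\Big\{n^{-1/2},\ \kappa\,n^{-\frac{1+\theta}2}\Big\}.$$

**Theorem 2.1.** *Let Assumptions 1–4 hold, with $f$ of type $(\theta,\kappa)$. Problem (2.1) has a solution $\bar\alpha=\alpha[\bar\lambda]$. Let $\alpha^k$ be generated by Algorithm 2, with parameters $\nu,\gamma$ as in (4.1), and put $n=2^k$. Computing $\alpha^1,\dots,\alpha^k$ uses at most $Cn$ trajectories, and the following assertions hold.*

*(i) Almost surely, the uniform distance from $\alpha^k$ to $\operatorname{argmin}J$ tends to zero, and $J(\alpha^k)\to\min J$. If every $f(t,\cdot)$ is differentiable, then $\|\alpha^k-\bar\alpha\|_\infty\to0$ almost surely.*

*(ii) If Assumption 5 holds and $\gamma>0$, then*
$$\mathbb E\|\alpha^k-\bar\alpha\|_{\bar\alpha}^2\le C\frac{N(n)}n,\qquad \mathbb E\|\alpha^k-\bar\alpha\|_\infty^2\le C\frac{N(n)^3}n,\qquad \mathbb EJ(\alpha^k)-\min J\le C\,\mathcal E(n).$$

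*(iii) If $\gamma=0$, these three bounds hold without Assumption 5, with an additional factor $N(n)$. In particular, all three quantities are $O(1/n)$ under the assumptions of [16].*

For fixed $\kappa$, the ratio $N(n)/n$ is of order $n^{-2(1+\theta)/(3+\theta)}$. For nondifferentiable $f$, Remark 4.1 gives a modification whose controls converge to a single solution.

A *price-based method with $n$ trajectories* knows all the data except $c$. At each of $n$ steps it chooses a price $\lambda\in L^2$ and an initial state, using past observations and independent randomness. It then observes a whole trajectory controlled by $\alpha[\lambda]$. Finally it outputs a price $\hat\lambda$, and the agents apply $\hat\alpha=\alpha[\hat\lambda]$. Algorithm 2 is such a method, since its tuning involves $c$ only through bounds.

**Theorem 2.2.** *There are absolute constants $c_0>0$ and $\kappa_0>2$, and fixed data $b,p,g,l,m^0$ with $T=K=1$ and $d=2$, with the following property. Let $\theta\in[0,1]$, $\kappa\ge\kappa_0$ and $n\ge1$. There is a coupling $f$ of type $(\theta,\kappa)$ such that every price-based method with $n$ trajectories satisfies*
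$$\sup_c\ \mathbb E\|\hat\alpha-\bar\alpha\|_{\bar\alpha}^2\ge c_0\frac{N(n)}n,\qquad \sup_c\ \big(\mathbb EJ(\hat\alpha)-\min J\big)\ge c_0\,\mathcal E(n).$$
*The suprema run over $C^1$ costs $c$ that do not depend on $z$ and satisfy $\|c\|_\infty\le1$. All these instances satisfy Assumptions 1–5.*

**Remark 2.2.** The first and third bounds in Theorem 2.1(ii) are thus optimal, jointly in $n$ and $\kappa$. This is a worst-case statement over the class: it uses one particular $l$, and neither theorem bounds $\partial_tc$. We do not claim that the uniform-norm bound is optimal, except in $n$ when $\theta=1$. The algorithm needs $(\theta,\kappa)$ and bounds on the data. Individual problems and proximal steps are taken to be solved exactly, and only trajectories are counted.

## 3 Dual approach

Let $H(y)=\sup_{a\ge0}\{ay-l(a)\}$. Then $H'$ is nonnegative and $1/\ell$-Lipschitz, and $H=0$ on $(-\infty,0]$. Define
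$$\mathcal L(\alpha,\lambda)=G(\alpha)+\langle\lambda,v^\alpha\rangle,\qquad\Phi(\lambda)=\inf_{\alpha\in\mathfrak A}\mathcal L(\alpha,\lambda),\qquad D=F^*-\Phi.$$
The dual problem is to minimize $D$, and $D^*$ denotes its value. Since $F$ is $K$-Lipschitz for the $L^1$ norm,
$$\operatorname{dom}F^*\subset\mathcal K:=\{\lambda\in L^2:|\lambda|\le K\text{ a.e.}\}.$$

Let $(x_s)_{s\ge t}$ denote the trajectory without jumps that starts from $x$ at time $t$. The individual Bellman equation is
$$\varphi(t,x)=g(x_T)+\int_t^T\Big(c+\lambda p-\sum_jH(\nabla_j\varphi)\Big)(s,x_s)\,ds.\tag{3.1}$$
The next two lemmas are proved in the Appendix. For $C^1$ data, the construction of $\alpha[\lambda]$ and its Lipschitz dependence on $\lambda$ are due to [14, 16].

**Lemma 3.1.** *For $\lambda\in L^2$, equation (3.1) has a unique continuous solution $\varphi^\lambda$. The control $\alpha_j[\lambda]=H'(\nabla_j\varphi^\lambda)$ belongs to $\mathfrak A$ and attains $\Phi(\lambda)=\int\varphi^\lambda(0,\cdot)\,dm^0$. For every $\alpha\in\mathfrak A$,*
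$$\mathcal L(\alpha,\lambda)-\Phi(\lambda)=\mathbb E\int_0^T\sum_j\big(l(\alpha_j)+H(\nabla_j\varphi^\lambda)-\alpha_j\nabla_j\varphi^\lambda\big)(t,X^\alpha_t)\,dt\ \ge\ \frac\ell2\|\alpha-\alpha[\lambda]\|_\alpha^2.\tag{3.2}$$

Put $P(\lambda)=v^{\alpha[\lambda]}$. For the process $X$ controlled by $\alpha[\lambda]$, define the covariance operator $\Sigma_\lambda$ by
$$\langle\Sigma_\lambda h,h\rangle=\int\operatorname{Var}_x\langle h,p(\cdot,X_\cdot)\rangle\,m^0(dx),$$
where the subscript $x$ means that $X_0=x$.

**Lemma 3.2.** *There is a constant $\Lambda\ge1$ such that the following holds for $\lambda,\mu\in\mathcal K$.*

*(a) $\|\alpha[\lambda]\|_\infty\le C$, $\ \|\alpha[\lambda]-\alpha[\mu]\|_\infty\le C\|\lambda-\mu\|$ and $\ \|P(\lambda)-P(\mu)\|\le\Lambda\|\lambda-\mu\|$.*

*(b) The maps $\alpha[\cdot]$, $P$ and $\Phi$ send weakly convergent sequences of $\mathcal K$ to sequences converging uniformly, in $L^2$ and in $\mathbb R$, respectively.*

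*(c) Under $\alpha[\lambda]$, the map $x\mapsto\mathbb E_x\,p(\cdot,X_\cdot)\in L^2$ is $C$-Lipschitz.*

*(d) If $(e_i)_{i\ge1}$ is the Haar basis of $L^2$, then $\langle\Sigma_\lambda e_i,e_i\rangle\le C/i^2$.*

The function $\Phi$ is concave, with supergradient $P(\lambda)$. Set
$$B(\mu,\lambda)=\Phi(\lambda)+\langle P(\lambda),\mu-\lambda\rangle-\Phi(\mu)=\mathcal L(\alpha[\lambda],\mu)-\Phi(\mu)\ge0.$$
For $\lambda,\mu\in\mathcal K$ we have
$$B(\mu,\lambda)\le B(\mu,\lambda)+B(\lambda,\mu)=\langle P(\lambda)-P(\mu),\mu-\lambda\rangle\le\Lambda\|\mu-\lambda\|^2.\tag{3.3}$$
Let $R$ be convex with domain in $\mathcal K$. Differentiating along segments and using (3.3) gives
$$u\text{ minimizes }R-\Phi\quad\Longrightarrow\quad P(u)\in\partial R(u).\tag{3.4}$$

Subgradients of $F$ are pointwise subgradients of $f$, by interchange of minimization and integration [13, Theorem 14.60]. Hence, for $u\in\partial F(v)$,
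$$F(v+w)-F(v)-\langle u,w\rangle\le C\min\{\|w\|,\ \kappa\|w\|^{1+\theta}\}.\tag{3.5}$$

**Lemma 3.3.** *The function $D$ has a minimizer. For every minimizer $\bar\lambda$, the control $\bar\alpha=\alpha[\bar\lambda]$ solves (2.1), and $\min J=-D^*$. For $\alpha\in\mathfrak A$ and $\lambda\in L^2$,*
$$J(\alpha)+D(\lambda)\ge\tfrac\ell2\|\alpha-\alpha[\lambda]\|_\alpha^2.\tag{3.6}$$
*There is a constant $C_0\ge\max\{1,4K^2T\}$ such that, with $\rho=2\theta/(1+\theta)$ and $0^0=1$,*
$$\|\lambda-\bar\lambda\|^2\le C_0\,\kappa^{2/(1+\theta)}\,(D(\lambda)-D^*)^\rho\qquad\text{for }\lambda\in\operatorname{dom}F^*.\tag{3.7}$$
*If every $f(t,\cdot)$ is differentiable, then $\bar\lambda$ is unique.*

*Proof.* The function $D$ is proper, convex and lower semicontinuous with bounded domain, so it has a minimizer. We have
$$J(\alpha)+D(\lambda)=\big[F(v^\alpha)+F^*(\lambda)-\langle\lambda,v^\alpha\rangle\big]+\big[\mathcal L(\alpha,\lambda)-\Phi(\lambda)\big].$$
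Fenchel's inequality and (3.2) give (3.6). By (3.4), $\bar v=P(\bar\lambda)$ belongs to $\partial F^*(\bar\lambda)$, so both brackets vanish at $(\bar\alpha,\bar\lambda)$. This proves optimality and the absence of a duality gap. The brackets then vanish at $(\bar\alpha,\lambda)$ for any other dual solution $\lambda$. Thus $\lambda\in\partial F(\bar v)$, which gives uniqueness in the differentiable case.

By concavity of $\Phi$ and (3.5), for every $w\in L^2$,
$$D(\lambda)-D^*\ge F^*(\lambda)-F^*(\bar\lambda)-\langle\bar v,\lambda-\bar\lambda\rangle\ge\langle\lambda-\bar\lambda,w\rangle-C\kappa\|w\|^{1+\theta}.$$
So $\|\lambda-\bar\lambda\|\le(D(\lambda)-D^*)/\tau+C\kappa\tau^\theta$ for all $\tau>0$. Optimizing over $\tau$ gives (3.7). ∎

The following inequality is the source of the improved rates.

**Proposition 3.1.** *Under Assumption 5 there is $\gamma_0>0$, depending only on the same data as $C$, such that*
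$$B(\mu,\lambda)\ge\gamma_0\,\langle\Sigma_\lambda(\mu-\lambda),\mu-\lambda\rangle\qquad\text{for all }\lambda,\mu\in\mathcal K.$$

*Proof.* We bound $\Phi(\mu)$ by the cost of a Doob transform of $\alpha=\alpha[\lambda]$. Put $h=\mu-\lambda$ and $W=2KT\|p\|_\infty$, and let $\tau\in(0,1]$. The linear equation
$$U(t,x)=1-\int_t^T\Big(\tau hpU+\sum_j\alpha_j\nabla_jU\Big)(s,x_s)\,ds$$
has a continuous solution. By the Feynman–Kac formula (Appendix A.1),
$$U(t,x)=\mathbb E_{t,x}\exp\Big(-\tau\int_t^Th(s)p(s,X^\alpha_s)\,ds\Big).$$
Set $w=-\log U$ and $y_j=\nabla_jw$. Then $|y_j|\le2W$ and
$$w(t,x)=\int_t^T\Big(\tau hp+\sum_j\alpha_j(1-e^{y_j})\Big)(s,x_s)\,ds.$$
The control $\beta_j=\alpha_je^{y_j}$ belongs to $\mathfrak A$. Dynkin's formula (A.1) under $\beta$ gives
$$\int w(0,\cdot)\,dm^0=\tau\langle h,v^\beta\rangle+\mathcal H,\qquad \mathcal H=\mathbb E\int_0^T\sum_j\alpha_j(1-e^{y_j}+y_je^{y_j})(t,X^\beta_t)\,dt.\tag{3.8}$$

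Consider the $j$-th integrand in (3.2) for the control $\beta$. Where $\alpha_j=0$, we have $\beta_j=0$ and $H(\nabla_j\varphi^\lambda)=0$, so it vanishes. Where $\alpha_j>0$, we have $\nabla_j\varphi^\lambda=l'(\alpha_j)$, and the integrand equals
$$l(\beta_j)-l(\alpha_j)-l'(\alpha_j)(\beta_j-\alpha_j)\le\big(l'(\beta_j)-l'(\alpha_j)\big)(\beta_j-\alpha_j)\le C\alpha_jy_j^2.$$
Here we used Assumption 5, which makes $s\mapsto l'(e^s)$ Lipschitz on every half-line bounded above. Moreover,
$$1-e^y+ye^y=\int_0^yse^s\,ds\ge \tfrac12e^{-2W}y^2\qquad\text{for }|y|\le2W.$$
Hence $\mathcal L(\beta,\lambda)-\Phi(\lambda)\le C_1\mathcal H$, with $C_1\ge1$ independent of $\tau$. Take $\tau=1/C_1$. By (3.8),
$$\Phi(\mu)\le\mathcal L(\beta,\lambda)+\langle h,v^\beta\rangle\le\Phi(\lambda)+\tau^{-1}\int w(0,\cdot)\,dm^0.$$

Finally, $\Xi=\langle h,p(\cdot,X^\alpha_\cdot)\rangle$ satisfies $|\Xi|\le W$. The second derivative of $s\mapsto\log\mathbb E_xe^{-s\Xi}$ on $[0,1]$ is the variance of $\Xi$ under a law with density at least $e^{-2W}$. Therefore
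$$w(0,x)\le\tau\,\mathbb E_x\Xi-\tfrac12\tau^2e^{-2W}\operatorname{Var}_x\Xi.$$
Integrating in $x$ proves the claim with $\gamma_0=\tau e^{-2W}/2$. ∎

## 4 Preconditioned stochastic Uzawa algorithm

Fix two parameters:
$$0<\nu\le\frac1{8C_0},\qquad\text{and either }\gamma=0\text{ or, under Assumption 5, }0<\gamma\le\min\{1,\gamma_0\}.\tag{4.1}$$
Let $Q$ be the quantile function of $m^0$. Below, $R$ is the sum of $F^*$ and finitely many convex quadratic terms.

**Algorithm 1.** The routine $\mathsf U(R,\lambda_0,M,n)$, for $\lambda_0\in\mathcal K$, an integer $M\ge1$ and $n>0$.

1. Set $m=\lceil n/M+4\Lambda M^2/\nu\rceil$, $\epsilon=\nu m/M^2$ and $A_0=\epsilon\,\mathrm{Id}$.
2. For $j=1,\dots,m$:
   - Broadcast $\lambda_{j-1}$. For $r=1,\dots,M$, draw the initial state $Q((r-1+U_r)/M)$, with independent uniform variables $U_r$. From it, simulate two independent trajectories $X^r,\tilde X^r$ controlled by $\alpha[\lambda_{j-1}]$.
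   - Collect $\hat P_j=\frac1M\sum_rp(\cdot,X^r)$ and $\tilde P_j=\frac1M\sum_rp(\cdot,\tilde X^r)$. Set $\zeta_j=\sqrt{M/2}\,(\hat P_j-\tilde P_j)$ and $A_j=A_{j-1}+\gamma\,\zeta_j\otimes\zeta_j$.
   - Set $\lambda_j=\operatorname{argmin}_\lambda\{R(\lambda)-\langle\hat P_j,\lambda\rangle+\frac12\|\lambda-\lambda_{j-1}\|_{A_j}^2\}$.
3. Return $\frac1m\sum_{j=1}^m\lambda_j$.

The coordinator receives only two aggregate profiles per round. For $\gamma=0$ and $R=F^*$, the update is the Uzawa step of [16] with $\partial F^*$ evaluated implicitly. The routine uses $2mM\le2n+CM^3$ trajectories.

**Proposition 4.1.** *Let $V=1$ if $\gamma>0$, and $V=M$ if $\gamma=0$. For every $u\in\operatorname{dom}F^*$, the output $\tilde\lambda$ of Algorithm 1 satisfies*
$$\mathbb E(R-\Phi)(\tilde\lambda)\le(R-\Phi)(u)+\frac{\nu}{2M^2}\|\lambda_0-u\|^2+CV\frac Mn.$$

*Proof. Step 1: one iteration.* Put $\xi_j=\hat P_j-P(\lambda_{j-1})$. Given the past, $\xi_j$ and $\zeta_j$ are centered. Optimality of $\lambda_j$ gives
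$$R(\lambda_j)-R(u)\le\langle\hat P_j,\lambda_j-u\rangle+\tfrac12\|u-\lambda_{j-1}\|_{A_j}^2-\tfrac12\|u-\lambda_j\|_{A_j}^2-\tfrac12\|\lambda_j-\lambda_{j-1}\|_{A_j}^2.$$
We also have
$$\Phi(u)-\Phi(\lambda_j)=\langle P(\lambda_{j-1}),u-\lambda_j\rangle-B(u,\lambda_{j-1})+B(\lambda_j,\lambda_{j-1}).$$
Since $\epsilon\ge4\Lambda$, (3.3) gives $B(\lambda_j,\lambda_{j-1})\le\frac14\|\lambda_j-\lambda_{j-1}\|^2_{A_j}$. Add the two displays, and use Young's inequality and $A_j\ge A_{j-1}$:
$$\begin{aligned}(R-\Phi)(\lambda_j)-(R-\Phi)(u)\le{}&\tfrac12\|u-\lambda_{j-1}\|_{A_{j-1}}^2-\tfrac12\|u-\lambda_j\|_{A_j}^2+\|\xi_j\|_{A_{j-1}^{-1}}^2\\&+\langle\xi_j,\lambda_{j-1}-u\rangle+\tfrac\gamma2\langle\zeta_j,u-\lambda_{j-1}\rangle^2-B(u,\lambda_{j-1}).\end{aligned}$$
The laws of the $M$ initial states average to $m^0$, so $\zeta_j$ has conditional covariance $\Sigma_{\lambda_{j-1}}$. By Proposition 3.1, or trivially if $\gamma=0$, the second line has nonpositive expectation. Summation and convexity yield
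$$\mathbb E(R-\Phi)(\tilde\lambda)-(R-\Phi)(u)\le\frac\nu{2M^2}\|\lambda_0-u\|^2+\frac1m\sum_j\mathbb E\|\xi_j\|^2_{A_{j-1}^{-1}}.\tag{4.2}$$

*Step 2: the initial states.* By the law of total variance, the conditional covariance of $\xi_j$ is $\Sigma_{\lambda_{j-1}}/M+\Sigma'$, where $\Sigma'$ is the covariance of the conditional mean of $\hat P_j$ given the initial states. The diameters of the $M$ strata sum to at most $2d$. So Lemma 3.2(c) gives $\operatorname{tr}\Sigma'\le C/M^2$, and
$$\frac1m\sum_j\mathbb E\|\xi_j\|^2_{A_{j-1}^{-1}}\le\frac1{mM}\sum_j\mathbb E\|\zeta_j\|^2_{A_{j-1}^{-1}}+\frac C{\epsilon M^2}.\tag{4.3}$$
The last term is $C/(\nu m)\le CM/n$. If $\gamma=0$, the first term is at most $C/(\epsilon M)\le CM^2/n$, and the proof is complete.

*Step 3: the jumps, for $\gamma>0$.* Condition on the past and write $|\cdot|=\|\cdot\|_{A_{j-1}^{-1}}$, which is at most $\|\cdot\|$. We have $\zeta_j=(2M)^{-1/2}\sum_r\eta_r$, with $\eta_r$ independent, centered and bounded. Thus
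$$\mathbb E\Big|\sum_r\eta_r\Big|^4\le\sum_r\mathbb E|\eta_r|^4+3\Big(\sum_r\mathbb E|\eta_r|^2\Big)^2\le CM\sum_r\mathbb E|\eta_r|^2.$$
So $s_j=\gamma|\zeta_j|^2$ satisfies $\mathbb Es_j^2\le C\,\mathbb Es_j$. By the Cauchy–Schwarz inequality,
$$(\mathbb Es_j)^2\le\mathbb E\Big[\frac{s_j}{1+s_j}\Big]\,\mathbb E[s_j(1+s_j)],\qquad\text{hence}\qquad \mathbb Es_j\le C\,\mathbb E\log(1+s_j).$$
The rank-one determinant formula gives $\sum_j\log(1+s_j)=\log\det(A_m/\epsilon)$. Apply Hadamard's inequality in the Haar basis, then Jensen's inequality and Lemma 3.2(d):
$$\mathbb E\log\det(A_m/\epsilon)\le\sum_{i\ge1}\log\Big(1+\frac{C\gamma m}{\epsilon\,i^2}\Big)\le\pi\sqrt{C\gamma m/\epsilon}\le CM.$$
The right side of (4.3) is therefore at most $C/m\le CM/n$. Together with (4.2), this proves the result. ∎

Each iteration of the main algorithm has two phases. The first reduces the dual gap. The second reduces the mismatch between the agents' response and the consumption prescribed by the price, which is what governs the cost.

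**Algorithm 2.** Set $y^0=0$. For $k=1,2,\dots$:

1. Set $n=2^k$, $S=\lfloor\log_2N(n)\rfloor$ and $y^k=\mathsf U(F^*,y^{k-1},2^S,n)$.
2. Set $\mu_{-1}=y^k$ and $R_{-1}=F^*$. For $s=0,\dots,S$, set
$$M_s=2^{S-s},\qquad n_s=2^{-\min\{s,S-s\}/2}\,n,$$
$$R_s=R_{s-1}+\frac{\|\cdot-\mu_{s-1}\|^2}{2M_s^2},\qquad\mu_s=\mathsf U(R_s,\mu_{s-1},M_s,n_s).$$
3. Set $\lambda^k=\mu_S$ and $\alpha^k=\alpha[\lambda^k]$.

*Proof of Theorem 2.1.* Existence follows from Lemma 3.3. Since $2^{3S}\le n$ and $\sum_sn_s\le Cn$, iteration $k$ uses at most $C2^k$ trajectories. Write $N=N(n)$ and $\delta_k=N/n$. Let $V_k=1$ if $\gamma>0$, and $V_k=N$ if $\gamma=0$. Proposition 4.1 is always applied conditionally on the past.

*Step 1: first phase.* For a random $\lambda\in\operatorname{dom}F^*$ we claim that
$$\mathbb E\|\lambda-\bar\lambda\|^2\le C_0N^2\big(\delta_k+\mathbb E[D(\lambda)-D^*]\big).\tag{4.4}$$
If $N=n^{1/3}$, then $N^2\delta_k=1$, and (4.4) follows from $\operatorname{diam}(\mathcal K)^2\le C_0$. Otherwise $\kappa^{2/(1+\theta)}=N^2\delta_k^{1-\rho}$, and (4.4) follows from (3.7) and $\delta^{1-\rho}x^\rho\le\delta+x$.

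Put $G_k=\mathbb E[D(y^k)-D^*]$. Apply Proposition 4.1 with $u=\bar\lambda$. Boundedness of $\mathcal K$ gives $G_1\le C$. For $k\ge2$, (4.4), (4.1) and $2^S>N/2$ give
$$G_k\le\tfrac14G_{k-1}+CV_k\delta_k.$$
Since $V_{k-1}\delta_{k-1}\le2V_k\delta_k$, we obtain $G_k\le CV_k\delta_k$.

*Step 2: second phase.* Let $D_s=R_s-\Phi$, with minimum $D_s^*$, and put $\Gamma_s=D_s(\mu_s)-D_s^*$. For $s\ge0$, let $u_s$ be the minimizer of $D_s$. Since $D_s(\mu_{s-1})=D_{s-1}(\mu_{s-1})$, we have
$$D_s^*\le D_{s-1}^*+\Gamma_{s-1}.$$
For $0\le s\le t\le S$ we also have $D_t\ge D_{s-1}^*+\|\cdot-\mu_{s-1}\|^2/(2M_s^2)$. Consequently
$$\frac{\|u_t-\mu_{s-1}\|^2}{2M_s^2}\le\sum_{r=s-1}^{t-1}\Gamma_r,\qquad D(\lambda^k)-D^*\le\sum_{r=-1}^S\Gamma_r.\tag{4.5}$$

Put $\beta_s=M_s/n_s$ and $\beta_{-1}=\beta_0$. Then $\beta_0\in[\delta_k/2,\delta_k]$, $\beta_S=1/n$, and $\beta_s/\beta_{s-1}\in[2^{-3/2},2^{-1/2}]$ for $s\ge1$. Proposition 4.1 with $u=u_s$, and (4.5) with $t=s$, give
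$$\mathbb E\Gamma_s\le\nu\,\mathbb E\Gamma_{s-1}+CV_k\beta_s.$$
As $\nu2^{3/2}<1/2$ and $\mathbb E\Gamma_{-1}=G_k$, induction yields $\mathbb E\Gamma_s\le CV_k\beta_s$ for all $s$. Hence
$$\mathbb E[D(\lambda^k)-D^*]\le CV_k\,N/n.\tag{4.6}$$
The bound on $\|\alpha^k-\bar\alpha\|_{\bar\alpha}$ follows from (4.6) and (3.6) with $\alpha=\bar\alpha$. The uniform bound follows from (4.6), (4.4) and Lemma 3.2(a).

*Step 3: the cost.* Let $u=u_S$. The function $D_S$ is $1$-strongly convex, so
$$\mathbb E\|\lambda^k-u\|^2\le2\,\mathbb E\Gamma_S\le CV_k/n.$$
By (3.4),
$$v:=P(u)-\sum_{s=0}^SM_s^{-2}(u-\mu_{s-1})\in\partial F^*(u).$$
By (4.5) with $t=S$, the $s$-th term of this sum has root mean square norm at most
$$C\sqrt{V_k\beta_s}/M_s\le C\sqrt{V_k/n}\ 2^{-(S-s)/4}.$$
Summing, and using the Lipschitz continuity of $P$, we find that $w=P(\lambda^k)-v$ satisfies $\mathbb E\|w\|^2\le CV_k/n$. Since $u\in\partial F(v)$,
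$$J(\alpha^k)-\min J\le J(\alpha^k)+D(u)=\big[F(v+w)-F(v)-\langle u,w\rangle\big]+B(u,\lambda^k).$$
By (3.5), (3.3), Jensen's inequality and $1/n\le\mathcal E(n)$, the expectation of the right side is at most $CV_k\mathcal E(n)$. This proves (ii) and (iii). For the last claim in (iii), note that $N\le\sqrt\kappa$ when $\theta=1$.

*Step 4: almost sure convergence.* The bound in (4.6) is at most $C2^{-k/3}$, which is summable. So $D(\lambda^k)\to D^*$ almost surely. On this event, every subsequence of $(\lambda^k)$ has a further subsequence that converges weakly to a minimizer of $D$. We have
$$J(\alpha[\lambda])=F(P(\lambda))+\Phi(\lambda)-\langle\lambda,P(\lambda)\rangle.$$
By Lemmas 3.2(b) and 3.3, along that subsequence $\alpha^k$ converges uniformly to a solution, and $J(\alpha^k)\to\min J$. In the differentiable case the minimizer of $D$ is unique. This proves (i). ∎

**Remark 4.1.** For nondifferentiable $f$ one can force convergence to a single solution. Take $\theta=0$, and in iteration $k$ replace $F^*$ by $F^*+\frac{\tau_k}2\|\cdot\|^2$, with $\tau_k=k^2V_k\delta_k\to0$. For $\theta=0$, Step 1 needs only the boundedness of $\mathcal K$, so (4.6) holds for the regularized dual function. Its minimizer $\lambda_{\tau_k}$ then satisfies $\mathbb E\|\lambda^k-\lambda_{\tau_k}\|^2\le Ck^{-2}$, which is summable. As $\tau\to0$, the Tikhonov minimizers $\lambda_\tau$ converge in norm to the dual solution $\lambda^\dagger$ of least norm. Thus $\alpha^k\to\alpha[\lambda^\dagger]$ uniformly, almost surely.

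## 5 Lower bounds

In this section all constants are absolute.

### 5.1 A family of instances

Take $T=1$, $I=\{0,1\}$ and $b=0$. Let $m^0$ be uniform on $\{(0,0),(1,0)\}$, and set
$$p(t,i)=i,\qquad g(i)=2(1-i),\qquad c(t,i)=\tfrac56(1-i)+i\chi(t),\qquad l(a)=\tfrac12a^2+\tfrac23a^{3/2}.$$
The function $\chi$ is the unknown. Assumptions 3 and 5 hold, with $\ell=1$. We have
$$\sqrt{H'(x)}=\tfrac12\big(\sqrt{1+4x^+}-1\big).$$
So both $H'$ and $\sqrt{H'}$ are $1$-Lipschitz. Moreover $H'(2)=1$, $H(2)=5/6$, and $H''\ge1/2$ on $[1,\infty)$.

For a price $\lambda$, the difference $\Delta=\varphi^\lambda(\cdot,0)-\varphi^\lambda(\cdot,1)$ solves
$$\Delta(t)=2+\int_t^1\big(\tfrac56-\chi-\lambda-\Theta(\Delta)\big)\,ds,\qquad\Theta(x)=H(x)-H(-x).\tag{5.1}$$
The best response jumps from $0$ to $1$ at rate $H'(\Delta)$, and back at rate $H'(-\Delta)$. For $\lambda=-\chi$ we get $\Delta\equiv2$. Call the corresponding control $\alpha^\circ$. Its rates are $1$ and $0$, and its consumption is $v^\circ(t)=1-e^{-t}/2\in[1/2,0.82]$.

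Write $|\alpha|_2^2=\int_0^1(\alpha_1(t,0)^2+\alpha_0(t,1)^2)\,dt$. The function $(H'(x)-1)^2+H'(-x)^2$ vanishes only at $x=2$, is nondegenerate there, and grows quadratically at infinity. Hence
$$\|\Delta-2\|^2\le C\,|\alpha[\lambda]-\alpha^\circ|_2^2.\tag{5.2}$$

The coupling is $f(t,v)=\omega(v-v^\circ(t))$, where
$$\omega(x)=\min_{y}\big\{\tfrac\kappa2|y|^{1+\theta}+|x-y|\big\}.$$
It is convex and $1$-Lipschitz. For $\theta=0$ it equals $|x|$. For $\theta>0$, the derivative $\omega'$ is $\theta$-Hölder with constant at most $\kappa(1+\theta)$. So $f$ is of type $(\theta,\kappa)$. From the definition,
$$\omega(x)\ge\min\{|x|/2,\ \kappa|x|^{1+\theta}/8\},\qquad\omega^*(y)\le|y|\,(2|y|/\kappa)^{1/\theta}\quad\text{for }|y|\le1,\tag{5.3}$$
where the last bound is read as $0$ if $\theta=0$.

Let $L\ge1$ be an integer with $L^3\le n$. Put $\eta^2=10^{-4}L/n$, $T_i=[(i-1)/L,i/L]$ and $\psi_i(t)=\eta\sin^4(\pi Lt)\mathbf 1_{T_i}(t)$. Then $\|\psi_i\|^2\ge\eta^2/(4L)$. For $\sigma\in\{0,1\}^L$, the instance $\sigma$ is given by $\chi_\sigma=\sum_i\sigma_i\psi_i'$. We have
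$$\|\chi_\sigma\|_\infty\le\bar\chi:=4\pi L\eta,\qquad\bar\chi^2\le L^3/n,\qquad\bar\chi\le1/4.$$
Let $\sigma^i$ be $\sigma$ with its $i$-th coordinate changed. The next lemma holds for arbitrarily large prices.

**Lemma 5.1.** *Fix $\lambda\in L^2$ and $\sigma$, and let $w_i=\Delta_\sigma-\Delta_{\sigma^i}$.*

*(a) $|w_i|\le\eta$ and $\sum_i\|w_i\|^2\le7\eta^2$.*

*(b) If $\int_{T_i}\big((\Delta_\sigma-2)^2+(\Delta_{\sigma^i}-2)^2\big)\le1$, then $\int_{T_i}w_i^2\ge\eta^2/(64L)$.*

*Proof.* Let $q_i(t)\ge0$ be the average of $\Theta'(x)=H'(|x|)$ between $\Delta_\sigma(t)$ and $\Delta_{\sigma^i}(t)$. By (5.1), $w_i(t)=\pm\psi_i(t)-\int_t^1q_iw_i$. Solving this equation gives
$$\pm w_i(t)=\psi_i(t)-\int_t^1q_i(s)\,e^{-\int_t^sq_i}\,\psi_i(s)\,ds.$$
Both terms on the right lie in $[0,\eta]$, so $|w_i|\le\eta$. With $q=\Theta'(\Delta_\sigma)$, it follows that $|q_i-q|\le\eta\le1$. Since $\sum_i\psi_i\le\eta$,
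$$\sum_i|w_i(t)|\le\eta+e\eta\int_t^1(q(s)+1)\,e^{-\int_t^sq}\,ds\le(1+2e)\eta\le7\eta.$$
This proves (a).

For (b), we have $q_i\le\max\{|\Delta_\sigma|,|\Delta_{\sigma^i}|\}$, so $\|q_i\|_{L^2(T_i)}\le3$. Also $w_i=0$ to the right of $T_i$. The integral equation then gives $\|\psi_i\|\le4\|w_i\|_{L^2(T_i)}$. ∎

Fix a price-based method. Let $\mathbb P_\sigma$ be the law of its random seed and its observations in instance $\sigma$. The proof of the next lemma contains a weak form of the subadditivity of the Hellinger distance, compare [8].

**Lemma 5.2.** *For each $\sigma$, at least half of the indices $i$ satisfy $\int d\mathbb P_\sigma\wedge d\mathbb P_{\sigma^i}\ge1/4$.*

*Proof.* Consider two chains with the same initial state and rates $a,a'$. Multiplying the square roots of their path densities shows that their Hellinger affinity is
$$\tilde{\mathbb E}\exp\Big(-\frac12\int_0^1(\sqrt a-\sqrt{a'})^2(t,X_t)\,dt\Big),$$
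where $\tilde{\mathbb E}$ refers to the chain with rates $\sqrt{aa'}$. Let $1-h_{j,i}$ be the conditional affinity of the $j$-th observation under $\sigma$ and $\sigma^i$. Since $\sqrt{H'}$ is $1$-Lipschitz, $h_{j,i}\le\|w_i\|^2/2$, where $w_i$ is evaluated at the $j$-th price.

Put $s_i=\mathbb E_\sigma\sum_jh_{j,i}$. Lemma 5.1(a) gives $\sum_is_i\le4n\eta^2=4\cdot10^{-4}L$. So $s_i\le10^{-3}$ for at least half of the indices. Fix such an index $i$.

Let $1+Y_j$ be the square root of the conditional likelihood ratio of $\sigma^i$ to $\sigma$ at step $j$. Under $\mathbb P_\sigma$, the conditional mean of $Y_j$ is $-h_{j,i}$, and its conditional second moment is at most $2h_{j,i}$. Thus
$$\mathbb E_\sigma\sum_jY_j^2\le2s_i,\qquad\mathbb E_\sigma\Big|\sum_jY_j\Big|\le s_i+\sqrt{2s_i}.$$
By Markov's inequality, both $\sum_jY_j^2$ and $|\sum_jY_j|$ are at most $1/4$ with probability at least $0.8$. On this event, the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives $\prod_j(1+Y_j)^2\ge1/e$. The overlap of the two laws is therefore at least $0.8/e>1/4$. ∎

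### 5.2 Proof of Theorem 2.2

*The control.* Take $L=\lfloor N_{\kappa/\kappa_0}(n)\rfloor$. Then $L\ge1$ and $L\ge N_\kappa(n)/(2\kappa_0)$. Evaluate $\Delta_\sigma$ at the output price $\hat\lambda$. By Lemma 5.1(b), whatever this price is,
$$\int_{T_i}(\Delta_\sigma-2)^2+\int_{T_i}(\Delta_{\sigma^i}-2)^2\ge\frac{\eta^2}{128L}.$$
Integrate against $\mathbb P_\sigma\wedge\mathbb P_{\sigma^i}$, sum over $i$ and average over $\sigma$. By Lemma 5.2,
$$2^{-L}\sum_\sigma\mathbb E_\sigma\|\Delta_\sigma-2\|^2\ge\frac12\cdot\frac L2\cdot\frac14\cdot\frac{\eta^2}{128L}.$$
By (5.2), some instance $\sigma$ satisfies
$$\mathbb E_\sigma|\hat\alpha-\alpha^\circ|_2^2\ge\eta^2/C.\tag{5.4}$$

We now show that $\bar\alpha$ is much closer to $\alpha^\circ$. By (3.6),
$$\tfrac12\|\alpha^\circ-\bar\alpha\|^2_{\alpha^\circ}\le J(\alpha^\circ)+D(\bar\lambda)\le J(\alpha^\circ)+D(-\chi_\sigma)=\int_0^1\omega^*(-\chi_\sigma)\,dt\le\omega^*(\bar\chi).$$
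The choice of $L$ gives
$$\kappa^2\ge\kappa_0^2L^{4\theta}(L^3/n)^{1-\theta}\ge\kappa_0^2L^{4\theta}\bar\chi^{2(1-\theta)}.$$
Hence $2\bar\chi/\kappa\le(2/\kappa_0)(\bar\chi/L^2)^\theta$, and (5.3) yields $\omega^*(\bar\chi)\le2\bar\chi^2/(\kappa_0L^2)=32\pi^2\eta^2/\kappa_0$.

Under $\alpha^\circ$, each mode has probability at least $1/6$ at all times. So $|\bar\alpha-\alpha^\circ|_2^2\le C\eta^2/\kappa_0$. For $\kappa_0$ large this is at most $1$, and then each mode has probability at least $e^{-2}/2$ at all times under $\bar\alpha$. Together with (5.4), and enlarging $\kappa_0$ if necessary, this gives
$$\mathbb E_\sigma\|\hat\alpha-\bar\alpha\|^2_{\bar\alpha}\ge\tfrac12e^{-2}\,\mathbb E_\sigma|\hat\alpha-\bar\alpha|_2^2\ge\eta^2/C\ge c_0N(n)/n.$$

*The cost.* Take $L=1$, so that $\eta=10^{-2}n^{-1/2}$, $\bar\chi=4\pi\eta$ and $\chi_0=0$. Fix any price $\lambda$. For $\sigma\in\{0,1\}$, let $\alpha^\sigma$ be the response to $\lambda$ in instance $\sigma$ and $v_\sigma$ its consumption. Put $Q_\sigma=\|\alpha^\sigma-\alpha^\circ\|^2_{\alpha^\sigma}$. Apply (3.2) at the price $-\chi_\sigma$, and then the inequalities of Fenchel and Jensen:
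$$\begin{aligned}J_\sigma(\alpha^\sigma)-\min J_\sigma\ge J_\sigma(\alpha^\sigma)-J_\sigma(\alpha^\circ)&\ge\int_0^1\omega(v_\sigma-v^\circ)\,dt+\langle\chi_\sigma,v_\sigma-v^\circ\rangle+\tfrac12Q_\sigma\\&\ge\tfrac12\Big[\omega\big(\|v_\sigma-v^\circ\|_{L^1}\big)+Q_\sigma-\omega^*(2\bar\chi)\Big].\end{aligned}\tag{5.5}$$

We claim that there are absolute constants $c_1,c_2>0$ such that
$$Q_0\ge c_1\qquad\text{or}\qquad\|v_0-v_1\|_{L^1}\ge c_2\eta.\tag{5.6}$$
Suppose that $Q_0<c_1$, with $c_1$ small. The forward equation reads
$$(v_0-v^\circ)'=-(v_0-v^\circ)+\big(H'(\Delta_0)-1\big)(1-v_0)-H'(-\Delta_0)\,v_0.$$
By the Cauchy–Schwarz inequality, $\|v_0-v^\circ\|_\infty\le\sqrt{Q_0}$. Thus $v_0$ takes values in $[0.1,0.9]$, and (5.2) gives $\|\Delta_0-2\|^2\le Cc_1$.

Put $w=\Delta_0-\Delta_1$. As $|w|\le\eta\le0.01$, Lemma 5.1(b) applies and gives $\|w\|^2\ge\eta^2/64$. For $c_1$ small, the set $\{|\Delta_0-2|>1/2\}$ has measure at most $1/128$. On its complement, the integral of $w^2$ is therefore at least $\eta^2/128$. On that complement we also have $\Delta_0,\Delta_1\ge1$, so $|H'(\Delta_0)-H'(\Delta_1)|\ge|w|/2$. Hence $\|\alpha^0-\alpha^1\|^2_{\alpha^0}\ge\eta^2/C$.

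Now $\alpha^1$ is also the response to $\lambda+\chi_1$ in instance $0$. In that instance, the definition of $B$ and (3.2) give
$$\bar\chi\,\|v_0-v_1\|_{L^1}\ge\langle\chi_1,v_0-v_1\rangle=B(\lambda+\chi_1,\lambda)+B(\lambda,\lambda+\chi_1)\ge\tfrac12\|\alpha^0-\alpha^1\|^2_{\alpha^0}.$$
This proves (5.6).

By (5.3), $\omega^*(2\bar\chi)\le8\bar\chi^2/\kappa\le C/(\kappa_0n)$ and $\omega(c_2\eta/2)\ge\mathcal E(n)/C$. Recall that $1/n\le\mathcal E(n)\le1$. For $\kappa_0$ large, (5.5) and (5.6) show that, for every price, the two nonnegative excess costs have sum at least $\mathcal E(n)/C$. By Lemma 5.2, $\int d\mathbb P_0\wedge d\mathbb P_1\ge1/4$. So one of the two expected excess costs is at least $c_0\mathcal E(n)$. ∎

## A Appendix

### A.1 Dynkin's formula and proof of Lemma 3.1

Let $u$ be continuous and satisfy $u(t,x)=u(T,x_T)+\int_t^Tq(s,x_s)\,ds$, where $q$ is Borel and dominated by an integrable function of time. Sum the increments of $u(s,X_s^\alpha)$ between jumps, and compensate the jumps, whose intensities are bounded. For $\alpha\in\mathfrak A$ this gives
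$$u(t,x)=\mathbb E_{t,x}\Big[u(T,X_T^\alpha)+\int_t^T\Big(q+\sum_j\alpha_j\nabla_ju\Big)(s,X_s^\alpha)\,ds\Big].\tag{A.1}$$
The same computation for $U(s,X^\alpha_s)\exp(-\tau\int_t^shp)$ gives the Feynman–Kac formula used in Proposition 3.1. Integral equations along the flow whose nonlinearity is globally Lipschitz in the unknown have a unique continuous solution, by Picard iteration.

Replace $H$ in (3.1) by the Lipschitz function $H_{\bar a}(y)=\max_{0\le a\le\bar a}\{ay-l(a)\}$, and let $\varphi$ be the solution. The maximizer $\min\{H'(y),\bar a\}$ is continuous in $y$. By (A.1), $\varphi$ is therefore the value function over the controls of $\mathfrak A$ bounded by $\bar a$. Since $l\ge0$ and the zero control is admissible,
$$\|\varphi\|_\infty\le C_\lambda:=\|g\|_\infty+T\|c\|_\infty+\|p\|_\infty\|\lambda\|_{L^1}.\tag{A.2}$$
For $\bar a\ge H'(2C_\lambda)$ the truncation is inactive, and $\varphi$ solves (3.1). Any continuous solution of (3.1) solves the truncated equation for large $\bar a$, which gives uniqueness.

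Applying (A.1) to $\varphi^\lambda$ gives the identity in (3.2), with $\int\varphi^\lambda(0,\cdot)\,dm^0$ in place of $\Phi(\lambda)$. By strong convexity,
$$l(a)+H(y)-ay\ge\tfrac\ell2(a-H'(y))^2\qquad\text{for }a\ge0,$$
and the left side vanishes at $a=H'(y)$. This identifies $\Phi(\lambda)$ and completes the proof. ∎

### A.2 Proof of Lemma 3.2

By (A.2), $\varphi^\lambda$ and $\alpha[\lambda]$ are bounded uniformly over $\lambda\in\mathcal K$. Put $\pi_{t,x}(s)=\mathbf 1_{s\ge t}\,p(s,x_s)$. Gronwall's lemma applied to (3.1) gives
$$\|\varphi^\lambda-\varphi^\mu\|_\infty\le C\sup_{t,x}|\langle\lambda-\mu,\pi_{t,x}\rangle|.$$
The family $(\pi_{t,x})$ is compact in $L^2$, being a continuous image of $[0,T]\times\mathcal X$. This proves the claims on $\alpha[\cdot]$ and $\Phi$ in (a) and (b).

For $\delta>0$, let $o(t)$ be the supremum of $|\varphi^\lambda(t,i,z)-\varphi^\lambda(t,i,z')|$ over $i$ and over $|z-z'|\le\delta e^{t\|\partial_zb\|_\infty}$. The flow preserves this last condition, so $o(t)\le C\delta+C\int_t^To(s)\,ds$. Hence $\varphi^\lambda$ and $\alpha[\lambda]$ are $C$-Lipschitz in $z$.

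Fix $\tau\le T$. By (A.1), the solution of
$$u(t,x)=p(\tau,x_\tau)-\int_t^\tau\sum_j(\alpha_j[\lambda]\nabla_ju)(s,x_s)\,ds$$
is $u(t,x)=\mathbb E_{t,x}\,p(\tau,X_\tau)$. The same two Gronwall arguments show that $u$ is $C$-Lipschitz in $z$, and that it changes by at most $C\|\alpha[\lambda]-\alpha[\mu]\|_\infty$ when $\lambda$ is replaced by $\mu$. This gives the claims on $P$. It also gives (c), because $u$ is bounded and distinct modes are at distance at least one.

The probability of a jump in $[s,t]$ is at most $C|t-s|$. Therefore
$$\mathbb E_x|p(t,X_t)-p(s,X_s)|^2\le C|t-s|.$$
For $i\ge2$, the Haar function $e_i$ is supported on an interval $[t_0,t_0+a]$ with $a\le2T/i$, and
$$\langle e_i,p(\cdot,X_\cdot)\rangle=a^{-1/2}\int_{t_0}^{t_0+a/2}\big(p(t,X_t)-p(t+\tfrac a2,X_{t+a/2})\big)\,dt.$$
Its second moment is at most $Ca^2$. For $i=1$ it is bounded. This proves (d). ∎
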